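# Minimax Optimal Reinforcement Learning in Controlled Diffusions with Poisson Decision Epochs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many controlled systems move continuously while their controller acts only at random event times. We study episodic reinforcement learning for a uniformly elliptic diffusion on $\mathbb R^d$ in which one of $A$ actions is chosen at each Poisson-type epoch and held until the next. The drift, the covariance, the reward rate and the state- and action-dependent intensity of the epochs are all unknown. When the covariance has $1+\beta$ derivatives and the other coefficients have $\beta\ge0$, we prove that the minimax regret over $T$ episodes is $\widetilde\Theta(A^\alpha T^{1-\alpha})$, where $\alpha=\min\{\frac12,\frac{\beta+2}{2\beta+d}\}$. For $d\le4$ this is $\widetilde\Theta(\sqrt{AT})$, the rate of an $A$-armed bandit, even if the drift, reward and intensity are merely bounded and measurable. The rate is attained by optimistic value iteration with explicit kernel estimates. We also prove that, in every dimension, any learner that treats the problem as a discrete-time MDP on the decision epochs has polynomially larger regret.

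## 1 Introduction

Regret minimization is well understood for Markov decision processes (MDPs) with finitely many states and discrete time [Azar et al., 2017]. In mechanical systems, portfolios and heavily loaded queues, the state is continuous and keeps moving between decisions. The standard model for such a system is a controlled diffusion.

Learning on a continuous domain is usually made tractable by a structural assumption. Parametric dynamics allow square-root or logarithmic regret [Basei et al., 2022; Szpruch et al., 2021], but are restrictive. The usual alternative is Lipschitz continuity combined with discretization, which gives regret $T^{(d+1)/(d+2)}$ in dimension $d$ [Sinclair et al., 2023; Jin et al., 2025]. Guo et al. [2026] applied this approach to Poisson decision epochs. Their model has finitely many states, a known constant intensity, and Lipschitz dependence on time, and they obtain regret $T^{2/3}$. They name state-dependent intensities and continuous state spaces as open directions.

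These nonparametric methods all reduce the problem to discrete time and record one transition per decision. This leaves a basic question unanswered: what is the statistical cost of learning the continuous-time system itself? We answer it for diffusions with Poisson decision epochs. Appendix A reviews related work.

**Our Contributions.** We establish three results.

First, in Section 3.1, we give an algorithm with regret $\widetilde{\mathcal O}(H^{2+\alpha d}A^\alpha T^{1-\alpha})$, where $H$ is the number of decisions per episode. The state space is all of $\mathbb R^d$, and the action affects the drift, covariance, reward and intensity. When $\beta=0$, the drift cannot be estimated at any uniform rate. Even so, we estimate Bellman updates at the parametric rate for $d\le4$. The reason is that our kernel estimates satisfy a Fokker–Planck equation exactly, which cancels the leading error term.

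Second, in Section 3.2, we prove a lower bound that matches in $A$ and $T$, up to logarithms, for every $d$ and $\beta$.

Third, in Section 3.3, we prove that observing the system between decisions is necessary for this rate. The table shows two special cases, without logarithmic factors.

| | bounded measurable ($\beta=0$) | Lipschitz ($\beta=1$) |
|---|---|---|
| minimax regret, $d\le4$ | $T^{1/2}$ | $T^{1/2}$ |
| minimax regret, $d>4$ | $T^{(d-2)/d}$ | $T^{(d-1)/(d+2)}$ |
| lower bound if only the epochs are observed | $T^{(d+2)/(d+4)}$ | $T^{(d+3)/(d+6)}$ |

Our model does not contain that of Guo et al. [2026]. Our coefficients vary with a diffusing state rather than with clock time, and our rewards accrue between epochs rather than at them. There is thus no conflict with their $T^{2/3}$ lower bound.

## 2 Preliminary and Problem Statement

The learner plays $T$ episodes. Each starts at $x_0=0\in\mathbb R^d$ and contains $H$ decisions. At epoch $n\in\{0,\dots,H-1\}$, the learner is at $x_n$ and chooses an action $a\in[A]$. During the *sojourn* that follows, the state $X$ and the cumulative reward $Y$ satisfy
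$$dX_s=b_a(X_s)\,ds+\Sigma_a(X_s)^{1/2}dW_s,\qquad dY_s=r_a(X_s)\,ds+dN_s .$$
The sojourn ends at a time $\tau$ with hazard rate $\lambda_a(X_s)$, and $x_{n+1}=X_\tau$. Here $W$ is a Brownian motion and $N$ is a continuous martingale, both in the filtration of the whole interaction. The noise $N$ may vanish or be correlated with $W$. The learner observes the epochs and the paths of $X$ and $Y$.

For an integer $k\ge0$ and $\gamma\in[0,1)$, write
$$\|f\|_{k+\gamma,p}=\|f\|_{W^{k,p}}+\sup_{y\ne0}|y|^{-\gamma}\|\nabla^kf(\cdot+y)-\nabla^kf\|_p,$$
where the last term is omitted if $\gamma=0$. For vectors and matrices we take the maximum over entries. Thus $\|\cdot\|_{\beta,\infty}$ is the Hölder norm, and for $\beta=0$ it is the supremum norm.

**Assumption 1.** There are known constants $\beta\ge0$ and $\Lambda\ge2$ such that $d\langle N\rangle_s\le\Lambda\,ds$ and, for every action $a$,
$$\Sigma_a\succeq\Lambda^{-1}\mathrm{Id},\qquad \lambda_a\ge\Lambda^{-1},\qquad \|\Sigma_a\|_{1+\beta,\infty},\ \|b_a\|_{\beta,\infty},\ \|\lambda_a\|_{\beta,\infty},\ \|r_a\|_{\beta,\infty}\le\Lambda .$$

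**Bellman Equations.** Let $L_a=\frac12\Sigma_a:\nabla^2+b_a\cdot\nabla-\lambda_a$, and let
$$G_ag(x)=(-L_a)^{-1}g(x)=\mathbb E_x\int_0^\tau g(X_s)\,ds .$$
Since $\mathbb E_xf(X_\tau)=G_a(\lambda_af)(x)$, the optimal values satisfy
$$V_H^\star=0,\qquad Q_n^\star(\cdot,a)=G_a(r_a+\lambda_aV^\star_{n+1}),\qquad V_n^\star=\max_aQ_n^\star(\cdot,a).\tag{1}$$
In particular $|V_n^\star|\le\Lambda^2H$. The regret is
$$R_T=T\,V_0^\star(0)-\mathbb E[\text{total reward in }T\text{ episodes}].$$
Throughout, we write
$$\bar d=\max\{d,4\},\qquad \alpha=\frac{\beta+2}{2\beta+\bar d}=\min\Big\{\frac12,\frac{\beta+2}{2\beta+d}\Big\}.$$

## 3 Main Algorithms and Results

The algorithm and its analysis have three steps.

**Step 1. Weighted estimation.** Equation (1) is unchanged if $L_a$, $\lambda_a$ and $r_a$ are multiplied by the same positive function. We estimate the coefficients multiplied by the occupation density of the data, separately in each unit cube.

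**Step 2. Stability.** These estimates are accurate only in a weak norm, which allows two integrations. We show that this is enough for uniformly accurate Bellman updates.

**Step 3. Optimism.** A count-based bonus, added to the reward rate, drives exploration across cubes and actions.

**Notation.** Let $p=C_0\log(2AHT)\ge2\bar d$ and $\iota=p^{C_1}$. The constants $C_0,C_1,C_2$ are chosen large enough, in this order. All constants depend only on $(d,\beta,\Lambda)$ unless stated otherwise. We write $x\lesssim y$ for $x\le p^Cy$. The norms $L^p_{\rm ul}$ and $W^{k,p}_{\rm ul}$ are the suprema of the corresponding norms over all unit balls. We write $\mathcal R=(1-\Delta)^{-1}$, and $g_\sigma$ is the Gaussian kernel of $e^{\sigma\Delta}$.

For $j\in\mathbb Z^d$, *cell $j$* is $j+[0,1)^d$. Let $B_j\subset B_j^+$ be the open balls about $j$ of radii $d+1$ and $d+2$. Fix $\zeta\in C_c^\infty(B_0)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[0,1]^d$, and put $\zeta_j=\zeta(\cdot-j)$.

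### 3.1 Occupation-Weighted UCBVI Algorithm

**Step 1.** Cut every sojourn into *pieces* at the elapsed times $1,2,\dots$. A $(j,a)$-piece is one that starts in cell $j$ under action $a$. We fix $a$ and omit it from the notation when possible.

Fix a nonzero, nonnegative $\omega\in C_c^\infty((0,1))$. Measure time from the start of a piece, so that $\tau$ is the time left in the sojourn. For a test function $\varphi$, the piece gives the observable statistic
$$Z(\varphi)=\Big(\tfrac12\!\int\omega\varphi\,d\langle X\rangle,\ \int\omega\varphi\,dX,\ \ \omega(\tau)\varphi(X_\tau),\ \int\omega\varphi\,dY,\ \int\omega'\varphi\,ds\Big).$$
The integrals run over $[0,\tau\wedge1]$, and $\omega\varphi$ stands for $\omega(s)\varphi(X_s)$.

Let $P_s(x,y)$ be the transition density of $X$ killed at $\tau$. For a piece starting at $x$, we have $\mathbb E_xZ(\varphi)=\int\varphi\,z^x$, where
$$z^x=\big(\tfrac12w\Sigma,\ wb,\ w\lambda,\ wr,\ v\big),\qquad w=\int\omega(s)P_s(x,\cdot)\,ds,\qquad v=\int\omega'(s)P_s(x,\cdot)\,ds.\tag{2}$$

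Let $k_0=\lceil\beta\rceil+1$, and let $K_h$ be the kernel of $1-(1-e^{h^2\Delta})^{k_0}$. For $\beta=0$ this is a Gaussian kernel. From the first $m$ pieces of type $(j,a)$, define
$$\hat z_j(y)=\frac1m\sum_{i=1}^mZ_i\big(K_h(y-\cdot)\big),\qquad h=(\iota/m)^{1/(2\beta+\bar d)}.\tag{3}$$

A *field* is a tuple $z=(M,J,\ell,\rho,v)$ of bounded functions on $\mathbb R^d$ with the same shapes as in (2). It is *balanced* if, in the sense of distributions,
$$\operatorname{div}\operatorname{div}M-\operatorname{div}J-\ell+v=0.\tag{4}$$

**Lemma 1 (balance).** The fields $z^x$ and, almost surely, $\hat z_j$ are balanced.

*Proof.* Itô's formula gives
$$\omega(\tau)\varphi(X_\tau)=\int\omega'\varphi\,ds+\int\omega\nabla\varphi\cdot dX+\tfrac12\int\omega\nabla^2\varphi:d\langle X\rangle .$$
Taking expectations proves (4) for $z^x$. By the Itô isometry, $\hat z_j$ lies in every space $W^{k,2}$. Hence it is smooth and bounded, and differentiation and convolution in $y$ commute with the stochastic integrals. Taking $\varphi=K_h(y-\cdot)$ proves (4) for $\hat z_j$. $\square$

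A balanced field is *tame on $B_j$* if
$$M\succeq c\,\mathrm{Id},\quad \ell\ge c,\quad |z|\le C\quad\text{on }B_j,\qquad\text{and}\qquad\|\nabla M\|_{L^p(B_j)}\lesssim1 .$$
We measure estimation errors by
$$[z]_j=\|\mathcal Rz\|_{L^p(B_j)}+\|\nabla\mathcal RM\|_{L^p(B_j)}+\|\mathcal R\ell\|_{L^\infty(B_j)} .$$

**Lemma 2 (estimation).**

(a) Every average of fields $z^x$, with $x$ in cell $j$, is tame on $B_j$.

(b) Fix $(j,a)$ and $\iota^2\le m\le e^p$. Under any learner, the following holds outside an event of probability $Ce^{-p}$. If $m$ pieces of type $(j,a)$ occur, and $z_j$ is the average of $z^x$ over their starting points, then $\hat z_j$ is tame on $B_j$ and $[\hat z_j-z_j]_j\lesssim m^{-\alpha}$.

**Step 2.** Given one field $z_j$ for each cell, let $(M,J,\ell,\rho,v)=\sum_j\zeta_jz_j$. The *glued operator* is $\mathcal L=M:\nabla^2+J\cdot\nabla-\ell$.

Call a function *$D$-regular* if it is a difference of two functions, each of which is a maximum of at most $A+1$ functions with $W^{2,p}_{\rm ul}$ norm at most $D$.

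**Lemma 3 (stability).** Let $\mathcal L$ be glued from tame fields. Let $z=(M,J,\ell,\rho,v)$ be a difference of two fields that are tame on $B_j$. Let $e^{-p}\le\varepsilon\le1$ satisfy $\min\{1,[z]_j\}\lesssim\varepsilon$. If $\|u\|_{W^{2,p}_{\rm ul}}\le D$ and $f$ is $D$-regular, then the residual
$$F=\zeta_j\big(M:\nabla^2u+J\cdot\nabla u+\ell(f-u)+\rho\big)\tag{5}$$
satisfies, everywhere on $\mathbb R^d$,
$$|(-\mathcal L)^{-1}F|\lesssim D\varepsilon\,(-\mathcal L)^{-1}\mathbf 1_{B_j^+}.$$

**Step 3.** Lemma 3 says that the estimation error in cell $j$ acts like a reward rate of size $D\varepsilon$ on $B_j^+$. This determines the bonus.

---

**Algorithm 1: Occupation-Weighted UCBVI**

For each episode $t=1,\dots,T$:

1. For every $(j,a)$, let $m_{j,a}$ be the number of $(j,a)$-pieces observed so far. Put $\varepsilon_{j,a}=(1\vee m_{j,a})^{-\alpha}$.
2. Compute $\hat z_{j,a}$ from (3). Use the default field $(\mathrm{Id},0,1,0,1)$ instead if $m_{j,a}<\iota^2$, or if $\hat M_{j,a}\succ0$ or $\hat\ell_{j,a}>0$ fails somewhere on $\overline{B_j}$.
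3. For every $a$, glue these fields to obtain $\hat{\mathcal L}_a$, $\hat\ell_a$ and $\hat\rho_a$. Put $\mathrm{bon}_a=p^{C_2}H\sum_j\varepsilon_{j,a}\mathbf 1_{B_j^+}$.
4. Set $\hat V_H=0$. For $n=H-1,\dots,0$, set
$$\hat Q_n(\cdot,a)=(-\hat{\mathcal L}_a)^{-1}\big(\hat\rho_a+\hat\ell_a\hat V_{n+1}+\mathrm{bon}_a\big),\qquad \hat V_n=\min\Big\{\Lambda^2H,\ \max_a\hat Q_n(\cdot,a)\Big\}.$$
5. At epoch $n$, play $a_n\in\arg\max_a\hat Q_n(x_n,a)$.

---

Planning consists of solving $AH$ linear elliptic equations per episode.

**Theorem 1 (regret upper bound).** Under Assumption 1, Algorithm 1 satisfies
$$R_T\le C\log^C(2AHT)\;H^{2+\alpha d}A^\alpha T^{1-\alpha}.$$
In particular, for $d\le4$ the algorithm run with $\beta=0$ has regret $\widetilde{\mathcal O}(H^{2+d/2}\sqrt{AT})$.

Lemmas 2 and 3 and Theorem 1 are proved in Appendix B.

**Proof Sketch.** Take $\beta=0$. The error in $J$ has size $h^2$ after two integrations, but size $h$ after one. In (5) it multiplies $\nabla u$, which has only one derivative. A direct estimate therefore gives only $h$.

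Balance recovers the missing factor. Write the error in the net current $J-\operatorname{div}M$ as $(1-\Delta)U$, so that $U$ has size $h^2$. Equation (4) shows that $\operatorname{div}U$ also has size $h^2$. After two integrations by parts, third derivatives of $u$ appear only in the term $U\cdot\nabla\Delta u$. One more integration by parts replaces this term by $\operatorname{div}U\,\Delta u$ and terms of lower order. This is a quantitative form of the div–curl cancellation of Murat [1978] and Tartar [1979].

Balance is used a second time to show that the adjoint equation has solutions with two derivatives. Duality then turns the weak bound into a uniform one. Optimism and a pigeonhole argument over cells complete the proof.

### 3.2 Lower bound

**Theorem 2 (minimax lower bound).** Let $H\ge2$ and $T\ge A\ge2$. For every learner, there is an instance satisfying Assumption 1 on which
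$$R_T\ge c\,A^\alpha T^{1-\alpha},$$
where $c>0$ depends only on $(d,\beta,H)$.

For fixed $(d,\beta,\Lambda,H)$, Theorems 1 and 2 determine the minimax regret up to logarithmic factors. The proof, in Appendix C, hides a bump of height $h^{2+\beta}$ in the $Q$-function of one action in each cube of side $h$. The reward rate that produces this bump has height of order $h^\beta$.

### 3.3 Observed paths vs. observed epochs

The sequence of epochs forms a discrete-time MDP, so a discrete-time algorithm can be applied to it. Such an algorithm sees only the total reward of each sojourn.

**Theorem 3 (cost of the discrete-time reduction).** Let $H\ge2$, $T\ge A\ge2$ and $\alpha'=\frac{\beta+2}{2\beta+d+4}$. Suppose that a learner observes $Y$ only at the epochs, although it may observe the whole path of $X$. Then there is an instance satisfying Assumption 1 on which
$$R_T\ge \frac{c\,A^{\alpha'}T^{1-\alpha'}}{\sqrt{\log(2T)}},$$
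where $c>0$ depends only on $(d,\beta,H)$.

Since $\alpha'<\alpha$ for all $d$ and $\beta$, every such learner is polynomially suboptimal. The proof is in Appendix C. It uses the rewards of Theorem 2, with reward noise correlated with $W$ so that most of the signal cancels over a sojourn.

## 4 Conclusion

We determined the minimax regret for controlled diffusions with Poisson decision epochs when all coefficients are unknown. Up to dimension four it is $\widetilde\Theta(\sqrt{AT})$, with no continuity assumption on the drift, reward or intensity. In every dimension, observing the system between decisions improves the exponent.

Several questions remain open. The dependence on $H$, $d$ and $\Lambda$ has not been optimized, and for $d>4$ the algorithm needs to know $\beta$. We assumed continuous observation and exact solution of the planning equations. Time-dependent coefficients, fixed time budgets and degenerate noise would require further ideas.

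## Appendix A: Related Work

**Event-driven RL.** Gao and Zhou [2022] prove square-root regret for time-homogeneous continuous-time MDPs with finitely many states. Guo et al. [2026] allow Lipschitz variation in time under a known Poisson clock. We adopt their formulation with a fixed number of decisions per episode.

**RL for diffusions.** Jia and Zhou [2023] develop continuous-time q-learning. Basei et al. [2022] and Szpruch et al. [2021] bound regret for linear dynamics. Blanchet et al. [2026] give conditions for logarithmic regret, uniformly in the step size, for Euler schemes with differentiable drift and reward. The closest nonparametric work is Jin et al. [2025]. They study an Euler scheme with Lipschitz coefficients on an unbounded state space, and their regret approaches $T^{(z+1)/(z+2)}$ for a zooming dimension $z$. They also allow continuous actions and unbounded rewards, which we do not.

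**Smooth MDPs.** Sinclair et al. [2023], Maran et al. [2024] and Hu and Simchi-Levi [2026] study discrete-time MDPs under Lipschitz or higher-order smoothness. Theorem 3 applies to any such method run on the sequence of epochs.

**Estimation for diffusions.** Mou [2025] shows that ellipticity helps policy evaluation from a stationary trajectory with smooth coefficients. Dimension four is also critical for the Wasserstein convergence of occupation measures [Wang and Zhu, 2023]. Divol et al. [2024] obtain our exponent $\alpha$ for estimating the invariant law of a reversible diffusion in Wasserstein distance, when its density has $1+\beta\ge2$ derivatives. Lemma 2 rests on a similar bias–variance calculation. These works involve neither control nor exploration.

**Techniques.** The optimism argument follows Azar et al. [2017]. The principle that one nonparametric estimate can yield parametric rates for many functionals is the plug-in property of Bickel and Ritov [2003]. Weighting an operator by an adjoint solution [Avellaneda and Lin, 1989] and the div–curl lemma both come from homogenization theory. The lower bounds use the standard hypercube method, and Theorem 3 also uses a form of potential-based reward shaping [Ng et al., 1999].

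## Appendix B: Upper Bound Proofs (Theorem 1)

### B.1 Analytic preliminaries

Let $q=p/(p-1)$, and let $W^{-k,p}$ be the dual of $W^{k,q}$. We use the following classical facts. Their constants do not depend on $p$.

**(F1) Solvability** [Stroock and Varadhan, 1979, Ch. 7; Krylov, 1980, Ch. 2; Krylov, 2008, Ch. 11]. Let $\mathcal L=M:\nabla^2+J\cdot\nabla-\ell$ have bounded coefficients. Suppose that $M$ is uniformly elliptic and uniformly continuous, and that $\inf\ell>0$. Then $-\mathcal L:W^{2,p}_{\rm ul}\to L^p_{\rm ul}$ is a bijection. Its inverse is $\mathcal Gg(x)=\mathbb E_x\int_0^\tau g(X_s)\,ds$, where $X$ is the associated strong Markov diffusion, killed at rate $\ell$.

**(F2) Gaussian bounds** [Aronson, 1968]. Since $\Sigma$ is Lipschitz, $L$ can be written in divergence form with bounded coefficients. Hence, for $0<s\le2$,
$$cs^{-d/2}e^{-C|x-y|^2/s}\le P_s(x,y)\le Cs^{-d/2}e^{-c|x-y|^2/s}.$$

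**(F3) Calderón–Zygmund inequality** [Stein, 1970, Chs. II–III]. For $\nu\in\{p,q\}$, we have $\|\nabla^2\varphi\|_\nu\le Cp\|\Delta\varphi\|_\nu$.

**(F4) Sobolev inequalities.** We have $\|\varphi\|_{1/2,\infty}\le C\|\varphi\|_{W^{1,p}_{\rm ul}}$. If $0<\delta\le1$ and $\Omega$ is $\mathbb R^d$ or $B_j$, then
$$\|\varphi\|_{L^\infty(\Omega)}\le C\delta^{-d/p}\big(\|\varphi\|_{L^p(\Omega)}+\delta\|\nabla\varphi\|_{L^p(\Omega)}\big),\tag{6}$$
$$\|g\varphi\|_q\le C\|g\|_{L^p_{\rm ul}}\big(\delta^{-1/2}\|\varphi\|_q+\delta^{1/2}\|\nabla\varphi\|_q\big).\tag{7}$$
Inequality (6) is Morrey's inequality at scale $\delta$. For (7), apply Hölder's inequality and the embedding $W^{1,q}\subset W^{1,1}\subset L^{p/(p-2)}$ on cubes of side $\delta$, and use $d/p\le\frac12$. The factor $\delta^{-d/p}$ in (6) is bounded whenever $\delta\ge e^{-2p}$.

**(F5) Burkholder–Rosenthal inequality** [Hitczenko, 1990]. For martingale differences $\xi_i$,
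$$\Big\|\sum_i\xi_i\Big\|_{L^p(\mathbb P)}\le Cp\,\Big\|\Big(\sum_i\mathbb E_{i-1}\xi_i^2\Big)^{1/2}\Big\|_{L^p(\mathbb P)}+Cp\,\Big\|\max_i|\xi_i|\Big\|_{L^p(\mathbb P)}.$$

The next lemma is standard. We include its proof to track the dependence on $p$.

**Lemma 4 (resolvent bounds).** Let $\mathcal L=M:\nabla^2+J\cdot\nabla-\ell$, where $M\succeq c\,\mathrm{Id}$, $|M|,|J|,|\ell|\le C$ and $\|\nabla M\|_{L^p_{\rm ul}}\lesssim1$. There is $1\le\kappa_0\lesssim1$ such that, for $\kappa\ge\kappa_0$ and $\nu\in\{p,q\}$, the map $\kappa-\mathcal L:W^{2,\nu}\to L^\nu$ is bijective and
$$\kappa\|\varphi\|_\nu+\kappa^{1/2}\|\nabla\varphi\|_\nu+\|\nabla^2\varphi\|_\nu\le Cp\|(\kappa-\mathcal L)\varphi\|_\nu.\tag{8}$$
If also $\ell\ge c$, then $\|\mathcal Gg\|_{W^{2,p}_{\rm ul}}\lesssim\|g\|_\infty$.

*Proof.* For constant $M$ and $J=\ell=0$, (8) follows from (F3) and the $L^1$ bounds on the resolvent kernel and its gradient.

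In general, cover $\mathbb R^d$ by balls of radius $\delta\le1$. Take cutoffs that equal one on these balls and are supported in their doubles, with bounded overlap. Apply the constant-coefficient estimate to each cutoff of $\varphi$, with $M$ frozen at the center, and sum the $\nu$-th powers. If $E$ denotes the left side of (8), this gives
$$E\le Cp\|(\kappa-\mathcal L)\varphi\|_\nu+Cp\big(\|M\|_{1/2,\infty}\delta^{1/2}+\delta^{-1}\kappa^{-1/2}+\delta^{-2}\kappa^{-1}\big)E .$$
Choosing first $1/\delta$ and then $\kappa_0$ as large powers of $p$ absorbs the last term. Bijectivity follows by the method of continuity.

For the final claim, let $u=\mathcal Gg$, so that $\|u\|_\infty\le C\|g\|_\infty$. Let $\eta(x)=\exp(-\sqrt{1+|x-y|^2})$. By (F1), $\eta u\in W^{2,p}$. Since $|\nabla\eta|+|\nabla^2\eta|\le C\eta$,
$$\|(\kappa-\mathcal L)(\eta u)\|_p\le C\kappa\|g\|_\infty+C\|\nabla(\eta u)\|_p .$$
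Apply (8), with $\kappa\lesssim1$ large enough to absorb the gradient term, and take the supremum over $y$. $\square$

**Lemma 5 (regularity of occupation densities).** For $\varpi\in C_c^\infty((0,1))$, let $w_\varpi=\int\varpi(s)P_s(x,\cdot)\,ds$. Then $\|w_\varpi\|_{1+\beta,p}\lesssim1$ uniformly in $x$, with a constant that may depend on $\varpi$.

*Proof.* By (F2), $\|w_\varpi\|_p\le C$. Let $\mathcal E=\kappa_0-\frac12\Sigma:\nabla^2$. The dual of Lemma 4 with $\nu=q$ states that
$$\|f\|_p\lesssim\|\mathcal E^*f\|_{W^{-2,p}}\qquad\text{for all }f\in L^p.\tag{9}$$
Write $w=w_\varpi$. Equation (4), with $\varpi$ in place of $\omega$, reads
$$\mathcal E^*w=(\kappa_0-\lambda)w+w_{\varpi'}-\operatorname{div}(bw).$$
If $\mathcal D$ is a composition of derivatives and finite differences, then
$$\mathcal E^*\mathcal Dw=\mathcal D\mathcal E^*w+\tfrac12\operatorname{div}\operatorname{div}\big(\mathcal D(\Sigma w)-\Sigma\,\mathcal Dw\big).\tag{10}$$
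Let $\delta_yf=f(\cdot+y)-f$, where $0<|y|\le1$.

Suppose that $\|w_\varpi\|_{l,p}\lesssim1$ for every $\varpi$, where $l\le\beta$ is an integer. Take $\mathcal D=|y|^{-1}\delta_y\partial^\mu$ with $|\mu|=l$. Then $\|\mathcal Df\|_{W^{-1,p}}\le C\|f\|_{l,p}$, and the Leibniz rule gives
$$\|\mathcal D(\Sigma w)-\Sigma\,\mathcal Dw\|_p\le C\|\Sigma\|_{l+1,\infty}\|w\|_{l,p}.$$
Thus the right side of (10) has $W^{-2,p}$ norm $\lesssim1$. By (9), $\|\mathcal Dw\|_p\lesssim1$ uniformly in $y$, so $\|w\|_{l+1,p}\lesssim1$. Induction gives $\|w_\varpi\|_{k+1,p}\lesssim1$ for $k=\lfloor\beta\rfloor$.

If $\gamma=\beta-k>0$, repeat the argument with $\mathcal D=|y|^{-\gamma}\delta_y\partial^\mu$ and $|\mu|=k+1$. Now $\|\mathcal Df\|_{W^{-1,p}}\le C\|f\|_{\beta,p}$, and the commutator has $L^p$ norm at most $C\|\Sigma\|_{1+\beta,\infty}\|w\|_{k+1,p}$. Another application of (9) completes the proof. $\square$

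### B.2 Proof of Lemma 2

By (F2), $|z^x|\le C$ everywhere, and $w\ge c$ on $B_j^+$. Lemma 5 and the product rule give
$$\|z\|_{\beta,p}+\|\nabla M\|_{\beta,p}\lesssim1\tag{11}$$
for $z=z^x$. These bounds and (4) are preserved by averaging, which proves (a).

For (b), we omit the index $j$. Until the final paragraph, the implied constants do not depend on $C_1$.

**Fluctuations.** Let $x^{(i)}$ be the starting point of the $i$-th piece, and define
$$\xi(\varphi)=\frac1m\sum_{i\le m}\Big(Z_i(\varphi)-\int\varphi\,z^{x^{(i)}}\Big).$$
A piece that never occurs contributes zero. By the strong Markov property, the summands are martingale differences.

On the support of $\omega$, (F2) gives $P_s\le C$. Hence each summand has conditional variance at most $C\|\varphi\|_2^2$. Its $L^p(\mathbb P)$ norm is $\lesssim\|\varphi\|_\infty$, because the martingale parts have quadratic variation at most $C\|\varphi\|_\infty^2$. Since $m^{1/p}\le e$, (F5) yields
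$$\|\xi(\varphi)\|_{L^p(\mathbb P)}\lesssim m^{-1/2}\|\varphi\|_2+m^{-1}\|\varphi\|_\infty.\tag{12}$$

Write $\xi*\varphi(y)=\xi(\varphi(y-\cdot))$, and let $\xi^M$ be the first component of $\xi$. Put $\Gamma(\sigma)^2=(\sigma\wedge1)^{-\bar d/2}/m$. For $\sigma\ge h^2$, we have $\Gamma(\sigma)\le\Gamma(h^2)=h^\beta\iota^{-1/2}\le1$. We claim that, for these $\sigma$ and every $y$,
$$\big\|\,|\xi*g_\sigma(y)|+\sigma^{1/2}|\nabla\xi*g_\sigma(y)|+|\nabla\xi^M*g_\sigma(y)|\,\big\|_{L^p(\mathbb P)}\lesssim\Gamma(\sigma).\tag{13}$$
Inequality (12) bounds the first two terms, and also the third when $\sigma\ge1$.

For the third term with $\sigma<1$, let $\varphi=\partial_kg_\sigma(y-\cdot)$, so that $|\varphi|\le C\sigma^{-1/2}g_{2\sigma}(y-\cdot)$. The first component of $Z(\varphi)$ is at most $CI$ in absolute value, where $I=\int\omega|\varphi|\,ds$. By (F2),
$$\bar I:=\sup_x\mathbb E_x\int_0^{\tau\wedge1}|\varphi(X_s)|\,ds\le C\sigma^{-1/2}\int_0^1(\sigma+s)^{-d/2}ds\le C\sigma^{(1-\bar d)/2}.$$
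Expanding the powers of $I$ and applying the Markov property gives
$$\mathbb E_xI^k\le k!\,(C\bar I)^k,\qquad \mathbb E_xI^2\le C\bar I\,\|\varphi\|_1\le C\sigma^{-\bar d/2}.$$
By (F5), the third term has norm $\lesssim\Gamma(\sigma)+\bar I/m\lesssim\Gamma(\sigma)$. This proves (13).

If all $m$ pieces occur, then $\hat z-K_h*z=\xi*K_h$. The kernel $K_h$ is a fixed linear combination of $g_{h^2},\dots,g_{k_0h^2}$. Hence $\mathcal RK_h=\int_{h^2}^\infty c(\sigma)g_\sigma\,d\sigma$ with $|c(\sigma)|\le Ce^{-\sigma}$. Also, since $\bar d\ge4$,
$$\int_{h^2}^\infty e^{-\sigma}\Gamma(\sigma)\,d\sigma\le Ch^2\Gamma(h^2)\log(2/h)\lesssim h^{2+\beta}.$$
Apply Minkowski's inequality to (13), integrate the $p$-th moments over $y\in B$, and use Markov's inequality. Outside an event of probability $Ce^{-p}$, the following bounds hold in $L^p(B)$:
$$\|\xi*K_h\|+h\|\nabla\xi*K_h\|+\|\nabla\xi^M*K_h\|\lesssim\iota^{-1/2},\tag{14}$$
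$$\|\mathcal R(\xi*K_h)\|+\|\nabla\mathcal R(\xi^M*K_h)\|\lesssim h^{2+\beta}.\tag{15}$$

**Tameness.** By (14) and (6) with $\delta=h$, we have $\|\hat z-K_h*z\|_{L^\infty(B)}\lesssim\iota^{-1/2}$. For large $C_1$, this is smaller than any prescribed constant. Moreover $|K_h*z|\le C$, and (11) and (14) give $\|\nabla\hat M\|_{L^p(B)}\lesssim1$.

It remains to bound $K_h*M$ and $K_h*\ell$ from below on $B$. If $\beta=0$, then $K_h$ is a probability density with mass at least $c$ on the unit ball. The bound follows because $M$ and $\ell$ are nonnegative everywhere and bounded below on $B^+$.

If $\beta>0$, then $M$ and $\ell$ are Hölder continuous of order $\beta\wedge\frac12$, with norm $\lesssim1$, by Lemma 5 and (F4). Smoothing therefore changes them by $\lesssim h^{\beta\wedge1/2}$. This is small for large $C_1$, since $h\le\iota^{-1/(2\beta+\bar d)}$. Together with Lemma 1, these bounds show that $\hat z$ is tame.

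**Bias.** The operator $(1-e^{h^2\Delta})\mathcal R=\int_0^{h^2}e^{\sigma\Delta}(1-\mathcal R)\,d\sigma$ has norm at most $2h^2$ on $L^p$. If $\beta>0$, the operator $(1-e^{h^2\Delta})^{k_0-1}$ annihilates polynomials of degree at most $\lfloor\beta\rfloor$. Taylor's formula in $L^p$ then gives
$$\|(1-e^{h^2\Delta})^{k_0-1}f\|_p\le Ch^\beta\|f\|_{\beta,p}.$$
For $\beta=0$ this inequality is trivial. Therefore $\|\mathcal R(f-K_h*f)\|_p\le Ch^{2+\beta}\|f\|_{\beta,p}$. Apply this to $f=z$ and $f=\nabla M$, and use (11) and (15). The first two terms of $[\hat z-z]_j$ are then $\lesssim h^{2+\beta}$.

For the third term, note that $\|\nabla\mathcal R(\hat\ell-\ell)\|_\infty\le C\|\hat\ell-\ell\|_\infty\le Ch^{-d}\le Cm$. Inequality (6) with $\delta=m^{-2}$ bounds this term by $\lesssim h^{2+\beta}+m^{-1}$. Since $h^{2+\beta}=(\iota/m)^\alpha\lesssim m^{-\alpha}$, the proof is complete. $\square$

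### B.3 Proof of Lemma 3

We first show that the residual is small in a weak norm. We then show that such a residual has a uniformly small effect on the solution.

**Lemma 6 (cancellation).** In the setting of Lemma 3, $\|F\|_p\le CD$ and $\|F\|_{W^{-2,p}}\le CD[z]_j$.

*Proof.* The first bound holds because $|z|\le C$ on $B_j$. For the second, absorb $\zeta_j$ into the test function. It suffices to integrate the bracket in (5) against a function $\psi\in C_c^\infty(B_j)$ with $\|\psi\|_{W^{2,q}}\le1$. By (6) and (7),
$$\big\||\nabla u|\,(|\psi|+|\nabla\psi|+|\nabla^2\psi|)\big\|_q+\big\||\nabla^2u|\,(|\psi|+|\nabla\psi|)\big\|_q\le CD.\tag{16}$$

*The terms with $M$ and $J$.* By mollification, we may assume that $u$ is smooth. With $\Phi=\nabla u\otimes\nabla\psi$,
$$\int\psi\,(M:\nabla^2u+J\cdot\nabla u)=-\int M:\Phi+\int\psi\,(J-\operatorname{div}M)\cdot\nabla u .$$
For the first integral on the right, write
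$$\int M:\Phi=\int\mathcal RM:\Phi+\sum_k\int\partial_k\mathcal RM:\partial_k\Phi .$$
By (16), this is at most $CD[z]_j$ in absolute value.

For the second integral, put $U=\mathcal RJ-\operatorname{div}\mathcal RM$. Then $(1-\Delta)U=J-\operatorname{div}M$, and (4) gives $\operatorname{div}U=\mathcal R(v-\ell)$. Thus both $U$ and $\operatorname{div}U$ have $L^p(B_j)$ norm at most $C[z]_j$. Integrating by parts,
$$\begin{aligned}\int U\cdot(1-\Delta)(\psi\nabla u)&=\int U\cdot\big[(\psi-\Delta\psi)\nabla u-2\nabla^2u\,\nabla\psi\big]-\int\psi\,U\cdot\nabla\Delta u\\&=\int U\cdot\big[(\psi-\Delta\psi)\nabla u-2\nabla^2u\,\nabla\psi+\Delta u\,\nabla\psi\big]+\int\psi\,\Delta u\,\operatorname{div}U .\end{aligned}$$
No third derivative of $u$ remains, so (16) bounds this by $CD[z]_j$.

*The term with $\rho$.* We have $|\int\rho\psi|=|\int\mathcal R\rho\,(1-\Delta)\psi|\le C[z]_j$. We may and do take $D\ge1$, here and in Lemma 3, as is the case in every application below.

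*The term with $\ell$.* By linearity, it suffices to replace $f-u$ by a maximum $f_0$ of at most $A+1$ functions $f_i$ with $\|f_i\|_{W^{2,p}_{\rm ul}}\le2D$. Then $\|f_0\|_{W^{1,\infty}}\le CD$. Put $g=\max_i|\Delta f_i|$, so that $\|g\|_{L^p_{\rm ul}}\le C(A+1)^{1/p}D\le CD$.

If $\Delta\varphi=g$ locally, then every $f_i+\varphi$ is subharmonic, and hence so is $f_0+\varphi$. Thus $\Delta f_0$ is a measure satisfying $\Delta f_0\ge-g$. Consequently,
$$\int|\psi|\,d|\Delta f_0|\le\int|\psi|\,(\Delta f_0+2g)=-\int\nabla|\psi|\cdot\nabla f_0+2\int|\psi|g\le CD .$$
It follows that $(1-\Delta)(\psi f_0)$ is a measure on $B_j$ with total variation at most $CD$. Since $\mathcal R\ell$ is continuous,
$$\Big|\int\ell\,\psi f_0\Big|=\Big|\int\mathcal R\ell\;d\big[(1-\Delta)(\psi f_0)\big]\Big|\le CD[z]_j.\qquad\square$$

**Lemma 7 (weakly small sources).** Let $\mathcal L$ be glued from tame fields, and let $\mathcal G=(-\mathcal L)^{-1}$. Suppose that $\|F\|_p\lesssim D$ and $\|F\|_{W^{-2,p}}\lesssim D\varepsilon$, where $e^{-p}\le\varepsilon\le1$. Then $\|\mathcal GF\|_\infty\lesssim D\varepsilon$.

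*Proof.* Here $M$, $J$ and $\ell$ denote the coefficients of $\mathcal L$. They satisfy the hypotheses of Lemma 4, because $1\le\sum_j\zeta_j\le C$. By balance,
$$\mathcal L^*1=\sum_j\big[M_j:\nabla^2\zeta_j+(2\operatorname{div}M_j-J_j)\cdot\nabla\zeta_j-v_j\zeta_j\big].$$
Hence $\|\mathcal L^*1\|_{L^p_{\rm ul}}\lesssim1$. The Leibniz rule gives $\mathcal L^*\psi=M:\nabla^2\psi+\mathcal S\psi$, where
$$\mathcal S\psi=(2\operatorname{div}M-J)\cdot\nabla\psi+\psi\,\mathcal L^*1 .$$
By (7) and density, $\int\psi\,\mathcal L\chi=\int\chi\,\mathcal L^*\psi$ for all $\chi\in W^{2,p}$ and $\psi\in W^{2,q}$.

Let $\kappa\ge\kappa_0$. For $\|g\|_q\le1$, put $\psi=(\kappa-M:\nabla^2)^{-1}g$. By (8) and (7) with $\delta=\kappa^{-1/2}$, we have $\|\mathcal S\psi\|_q\lesssim\kappa^{-1/4}$. Fix $\kappa\lesssim1$ large enough that $\|\mathcal S\psi\|_q\le\frac12$ for all such $g$.

Now let $\chi=(\kappa-\mathcal L)^{-1}F$. Then
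$$\int\chi g=\int F\psi+\int\chi\,\mathcal S\psi\le Cp\|F\|_{W^{-2,p}}+\tfrac12\|\chi\|_p .$$
Taking the supremum over $g$ gives $\|\chi\|_p\lesssim D\varepsilon$. Also $\|\nabla\chi\|_p\lesssim D$ by (8). Inequality (6) with $\delta=\varepsilon$ therefore gives $\|\chi\|_\infty\lesssim D\varepsilon$. Finally, $\mathcal GF=\chi+\kappa\,\mathcal G\chi$ and $\|\mathcal G\chi\|_\infty\le C\|\chi\|_\infty$. $\square$

*Proof of Lemma 3.* By Lemma 6, $\|F\|_{W^{-2,p}}\le CD\min\{1,[z]_j\}\lesssim D\varepsilon$. Lemma 7 then gives $\|\mathcal GF\|_\infty\lesssim D\varepsilon$.

Let $\pi_j(x)$ be the probability that the diffusion of $\mathcal L$, started at $x$, reaches $\overline{B_j}$ before it is killed. Since $F$ vanishes outside $B_j$, the strong Markov property gives $|\mathcal GF|\le\|\mathcal GF\|_\infty\,\pi_j$.

Take a smooth $\eta$ with $\mathbf 1_{B_j}\le\eta\le\mathbf 1_{B_j^+}$. Then $\eta=\mathcal G(-\mathcal L\eta)\le C\,\mathcal G\mathbf 1_{B_j^+}$, so $\mathcal G\mathbf 1_{B_j^+}\ge c$ on $\overline{B_j}$. The strong Markov property now gives $\mathcal G\mathbf 1_{B_j^+}\ge c\,\pi_j$. Combining the two bounds proves the lemma. $\square$

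### B.4 Proof of Theorem 1

**The good event.** Since $\lambda_a\ge1/\Lambda$, the duration $\mathcal T$ of an episode satisfies $\mathbb Ee^{\mathcal T/(2\Lambda)}\le2^H$. The episode has at most $\mathcal T+H$ pieces. The drift and covariance are bounded. Hence, for $\bar H=C(H+p)$, an episode has at most $\bar H$ pieces and stays in $\{|x|\le\bar H\}$ with probability at least $1-Ce^{-p}$.

Let $E$ be the event that this holds in all $T$ episodes, and that Lemma 2(b) holds for all cells meeting this ball, all actions and all $\iota^2\le m\le T\bar H$. For large $C_0$, we have $T\bar H\le e^p$ and
$$\mathbb P(E^c)\le CAT\bar H^{d+1}e^{-p}\le(HT)^{-2}.$$

Call an episode *accurate* if, at its start, every count is at most $e^p$ and the conclusion of Lemma 2(b) holds for every pair with $m_{j,a}\ge\iota^2$. Accuracy is determined by the past. On $E$, all episodes are accurate.

**The weighted true model.** Fix an accurate episode and an action. If $m_j\ge\iota^2$, let $z_j$ be as in Lemma 2(b). Otherwise let $z_j=z^x$ with $x=j$; in this case $1\lesssim\varepsilon_j$. All the fields $z_j$ and $\hat z_j$ are tame, including the default field, and
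$$\min\{1,[\hat z_j-z_j]_j\}\lesssim\varepsilon_j .$$

By (2), gluing the $z_j$ gives $\mathcal L=wL$, $\ell=w\lambda$ and $\rho=wr$ for a function $w$ with $c\le w\le C$. Thus $\mathcal Gg=G(g/w)$. Define
$$F(u,f)=(\hat{\mathcal L}-\mathcal L)u+(\hat\ell-\ell)f+\hat\rho-\rho .$$
This is the sum over $j$ of the residuals (5) for the fields $\hat z_j-z_j$. Put $\Psi=\sum_j\varepsilon_j\mathbf 1_{B_j^+}$ and $\hat{\mathcal G}=(-\hat{\mathcal L})^{-1}$. Summing Lemma 3 over $j$ gives
$$|\hat{\mathcal G}F(u,f)|\lesssim D\,\hat{\mathcal G}\Psi,\qquad|\mathcal GF(u,f)|\lesssim D\,\mathcal G\Psi\tag{17}$$
whenever $D\ge1$, $\|u\|_{W^{2,p}_{\rm ul}}\le D$ and $f$ is $D$-regular.

**Optimism.** By (1), $\mathcal LQ_n^\star+\ell V^\star_{n+1}+\rho=0$. Therefore
$$\hat Q_n-Q_n^\star=\hat{\mathcal G}\big[\hat\ell\,(\hat V_{n+1}-V^\star_{n+1})+p^{C_2}H\Psi+F(Q_n^\star,V_{n+1}^\star)\big].$$
By Lemma 4, (17) applies to $(Q_n^\star,V^\star_{n+1})$ with $D\lesssim H$, and these constants do not depend on $C_2$. For large $C_2$, the bonus dominates the residual. Backward induction then gives $\hat Q_n\ge Q_n^\star$ and $\hat V_n\ge V_n^\star$. In particular, $|\hat V_n|\le\Lambda^2H$.

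**The cost of optimism.** By Lemma 4, $\|\hat Q_n\|_{W^{2,p}_{\rm ul}}\lesssim H$. The identity
$$\hat V_n=\max_a\hat Q_n-\max\big\{0,\max_a(\hat Q_n-\Lambda^2H)\big\}$$
shows that $\hat V_n$ is $D$-regular with $D\lesssim H$. The second bound in (17) now gives
$$\hat Q_n-G(r+\lambda\hat V_{n+1})=\mathcal G\big[p^{C_2}H\Psi+F(\hat Q_n,\hat V_{n+1})\big]\lesssim H\sum_j\varepsilon_j\,G\mathbf 1_{B_j^+}.\tag{18}$$

The quantity $G\mathbf 1_{B_j^+}(x)$ is at most $\Lambda$ times the probability that the sojourn reaches $\overline{B_j^+}$. Suppose that it first does so at time $s$. By (F2), with conditional probability at least $c$, the sojourn is still running and lies in cell $j$ at time $\lceil s\rceil+1$. Therefore
$$G\mathbf 1_{B_j^+}(x)\le C\,\mathbb E_x[\text{number of }(j,a)\text{-pieces in the sojourn}].\tag{19}$$

We have $V_0^\star(0)\le\hat V_0(0)$ and $\hat V_n(x_n)\le\hat Q_n(x_n,a_n)$. Telescoping (18) over $n$ and using (19) shows that the conditional regret of an accurate episode is
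$$\lesssim H\,\mathbb E\Big[\sum_{\text{pieces of the episode}}\varepsilon_{j,a}\ \Big|\ \text{past}\Big],$$
where $(j,a)$ is the type of the piece. Any other episode has conditional regret at most $2\Lambda^2H$. Let $\Xi$ be the sum of the weights $\varepsilon_{j,a}$ over all pieces of all episodes. Then
$$R_T\lesssim H\,\mathbb E\Xi+HT\,\mathbb P(E^c).$$

**Summing the bonuses.** On $E$, there are at most $T\bar H$ pieces, belonging to at most $S=CA\bar H^d$ types. When the $i$-th piece of a type occurs, the count in use is at least $i-\bar H$. A type with $m$ pieces in total therefore contributes at most $\min\{m,\bar H\}+2m^{1-\alpha}$ to $\Xi$. By Hölder's inequality,
$$\Xi\le\bar H\min\{T,S\}+2S^\alpha(T\bar H)^{1-\alpha}\le3\bar HS^\alpha T^{1-\alpha}\quad\text{on }E .$$
In all cases, $\Xi$ is at most the total number of pieces, whose $L^2(\mathbb P)$ norm is at most $CHT$. Hence $\mathbb E[\Xi\mathbf 1_{E^c}]\le C$. Since $\bar H\lesssim H$, we conclude that
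$$R_T\lesssim H^{2+\alpha d}A^\alpha T^{1-\alpha}.\qquad\square$$

## Appendix C: Lower Bound Construction (Theorems 2 and 3)

In this appendix, constants depend only on $(d,\beta,H)$.

### C.1 Hard instance family

Take $b_a=0$, $\Sigma_a=\mathrm{Id}$ and $\lambda_a=1$. The state is then a Brownian motion, and the epochs form an independent Poisson process, whatever the learner does.

Let $1/h$ be a positive integer. Partition $[1,2]^d$ into cubes $I_i=y_i+[0,h]^d$, for $i=1,\dots,h^{-d}$. These cubes lie at distance at least one from the origin, so
$$\mathbb P(W_s\in I_i)\le Ch^d\quad\text{for all }s\ge0.\tag{20}$$

Fix a nonzero $\phi\in C_c^\infty((0,1)^d)$ with $0\le\phi\le1$. For $\delta>0$, define
$$\phi_i(x)=\phi\Big(\frac{x-y_i}h\Big),\qquad u_i=\delta\phi_i,\qquad\varrho_i=u_i-\tfrac12\Delta u_i .$$
Then $G\varrho_i=u_i$ and $|\varrho_i|\le C\delta h^{-2}$. For $\theta\in\{0,1,\dots,A\}^{h^{-d}}$, put
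$$r_a=\sum_{i:\theta_i=a}\varrho_i,\qquad u^a=\sum_{i:\theta_i=a}u_i .$$
The value $\theta_i=0$ means that no action has a bump in cube $i$. If $\delta\le c_0h^{2+\beta}$ with $c_0$ small, then $\|r_a\|_{\beta,\infty}\le1$ and $|\nabla u^a|\le1$. The expected reward of a sojourn from $x$ under action $a$ is $u^a(x)$.

### C.2 Reduction to testing

Fix $i$ and all coordinates of $\theta$ other than $\theta_i$. Let $\mathbb P_a$ be the law of the learner's observations and actions when $\theta_i=a$.

**Lemma 8.** Suppose that $Th^d\ge2^{-d}$. There is a constant $c_1>0$ with the following property. If $\frac1A\sum_{a=1}^A\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le c_1$ for every $i$ and every choice of the other coordinates, then $R_T\ge c\,\delta T$ for some $\theta\in[A]^{h^{-d}}$.

*Proof.* Let $x_1^t$ and $a_1^t$ be the state and action at epoch $1$ of episode $t$. Define
$$S_{i,a}=\sum_t\phi_i(x_1^t)\mathbf 1\{a_1^t=a\},\qquad S_i=\sum_aS_{i,a}.$$
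Actions do not affect the state, so every epoch contributes nonnegative regret. Keeping only epoch $1$ gives
$$R_T\ge\delta\sum_i\mathbb E_\theta[S_i-S_{i,\theta_i}].$$

The variable $S_i$ is a sum of $T$ independent $[0,1]$-valued terms, and its law does not depend on $\theta$. The density of $x_1^t$ is bounded below on $[1,2]^d$. Hence $\mu_i:=\mathbb ES_i\ge cTh^d$, and $\mathbb ES_i^2\le\mu_i+\mu_i^2\le C\mu_i^2$. By the Cauchy–Schwarz and Pinsker inequalities,
$$\mathbb E_aS_{i,a}\le\mathbb E_0S_{i,a}+\int S_i\,(d\mathbb P_a-d\mathbb P_0)_+\le\mathbb E_0S_{i,a}+C\mu_i\,\mathrm{KL}(\mathbb P_0\|\mathbb P_a)^{1/4}.$$
By Jensen's inequality, the average of the right side over $a$ is at most $\mu_i/A+Cc_1^{1/4}\mu_i$. This is at most $\frac34\mu_i$ when $c_1$ is small. The average regret over $\theta\in[A]^{h^{-d}}$ is therefore at least $\frac\delta4\sum_i\mu_i\ge c\,\delta T$. $\square$

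### C.3 Proof of Theorem 2

Let $N$ be a standard Brownian motion independent of the state and the epochs. The laws $\mathbb P_0$ and $\mathbb P_a$ differ only in the drift of $Y$, which changes by $\varrho_i(X_s)$ while action $a$ is held. An episode has expected duration $H$. By Girsanov's theorem and (20),
$$\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=\frac T2\,\mathbb E\int_{\text{episode}}\varrho_i(X_s)^2\,ds\le CT\delta^2h^{d-4}.$$

If $d\le4$, take $h=1$ and $\delta=c_0\sqrt{A/T}$. If $d>4$, take $1/h=\lceil(T/A)^{1/(2\beta+d)}\rceil$ and $\delta=c_0h^{2+\beta}$. In both cases $Th^d\ge2^{-d}$, and the average divergence is at most $Cc_0^2$. For small $c_0$, Lemma 8 gives
$$R_T\ge c\,\delta T\ge c\,A^\alpha T^{1-\alpha}.\qquad\square$$

### C.4 Proof of Theorem 3

Let $W'$ be an independent one-dimensional Brownian motion. While action $a$ is held, set
$$dN_s=dW'_s-\nabla u^a(X_s)\cdot dW_s .$$
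Then $d\langle N\rangle_s\le2\,ds$, so Assumption 1 holds. By Itô's formula, the total reward of a sojourn under action $a$ is $W'_\tau+\sum_{i:\theta_i=a}\Theta_i$, where
$$\Theta_i=\int_0^\tau\varrho_i(X_s)\,ds-\int_0^\tau\nabla u_i(X_s)\cdot dW_s=\int_0^\tau u_i(X_s)\,ds+u_i(X_0)-u_i(X_\tau).$$
Given the state path and the epochs, this total is Gaussian with variance $\tau$. The chain rule for relative entropy gives
$$\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\sum_{\text{sojourns}}\mathbb E\frac{\Theta_i^2}{2\tau}.$$

Condition on the epochs, and apply (20) to each of the two expressions for $\Theta_i$. This yields
$$\mathbb E[\Theta_i^2\mid\text{epochs}]\le C\delta^2h^d\min\{\tau^2h^{-4}+\tau h^{-2},\ 1+\tau^2\}.$$
Use the first bound for $\tau\le h^2$ and the second for $\tau>h^2$. Since $\tau$ is a standard exponential variable,
$$\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le CT\delta^2h^d\log(2/h).$$

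Take $1/h=\lceil(T/A)^{1/(2\beta+d+4)}\rceil$ and $\delta=c_0h^{2+\beta}/\sqrt{\log(2T)}$. Then $Th^d\ge2^{-d}$, and the average divergence is at most $Cc_0^2$. For small $c_0$, Lemma 8 gives
$$R_T\ge c\,\delta T\ge\frac{c\,A^{\alpha'}T^{1-\alpha'}}{\sqrt{\log(2T)}}.\qquad\square$$
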